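\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\AB}{\mathrm{AB}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\ABC}{\mathrm{ABC}}

\begin{document}

\title{The limits of coalescent decay rates in a shared pedigree: The three-taxon case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the multispecies coalescent, the probability of misidentifying a three-taxon species tree from $L$ error-free gene trees decays at best like $e^{-tL}$, where $t$ is the internal branch length. This treats unlinked loci as independent, although they descend through one pedigree. We determine how far the decay extends in diploid Wright--Fisher populations of $N$ gene copies, with one individual sampled per species, fixed positive branch lengths, and $N,L\to\infty$. The optimal failure probability is $\exp\{-(t+o(1))\min(L,\kappa N\ln N)\}$, where $\kappa\in\{1,2\}$ is the number of sexes, and GLASS attains it. The coalescent decay rates of $R^*$ and STEAC persist for $L=o(N)$. For $L\gg N$, $R^*$ has a transition at $t=\ln(3/2)$. Below it the failure probability stalls at $e^{-\Theta(N)}$, and above it we find the exact exponent.
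\end{abstract}

\section{Introduction}

Because of incomplete lineage sorting, one gene tree can be a poor guide to the species tree, and multilocus methods pool many of them. Roch~\cite{Roch} compared seven such methods on three taxa through the exponential rate at which their failure probability decays in the number $L$ of loci. With error-free gene trees, the best rate equals the internal branch length $t$ and is attained by GLASS. Methods that average over loci, such as $R^*$ and STEAC, have smaller, explicit rates. Later work has treated finite sequences~\cite{MR17,ZY} and larger trees~\cite{SRM}.

These analyses take unlinked loci to be independent. In a diploid population, however, they are independent only \emph{given the pedigree}~\cite{Ball,Wakeley}. Tyukin~\cite{Tyukin} proved that Kingman's coalescent is still the large-population limit given the pedigree, for a broad class of models. Other limits arise with very large families~\cite{DFBW,ABFW}, near-complete selfing~\cite{NWF}, or large migrations~\cite{Newman}. Such limit theorems describe typical pedigrees. A failure probability of order $e^{-tL}$ can instead be dominated by exponentially rare pedigrees, and we know of no earlier result that controls their contribution.

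Here we control it for three taxa, error-free gene trees, and diploid Wright--Fisher populations of $N\to\infty$ gene copies. The optimal rate $t$ survives up to $L\sim\kappa N\ln N$ loci, where $\kappa$ is the number of sexes. Beyond that point no method improves the exponent to leading order. The rates of the averaging methods survive for $L=o(N)$, but on short branches these methods stall at $L$ of order $N$. The proofs rest on a sharp estimate for many lineages avoiding each other in a pedigree, and on an exponential form of Tyukin's theorem for our model.

\section{Materials and Methods}

\subsection{Multispecies pedigree: Three-taxon case}

The species tree has topology $\AB|\C$ and divergence times $\tau$ and $\tau+t$, in units of $N$ generations. Throughout, $\tau,t>0$ are fixed and $N\to\infty$ through multiples of $4$. Generations are counted backwards. Put $g_1=\lfloor\tau N\rfloor$ and $g_2=g_1+\lfloor tN\rfloor$. Populations $\A$ and $\B$ exist in generations $0,\ldots,g_1$, population $\C$ in $0,\ldots,g_2$, population $\AB$ in $g_1+1,\ldots,g_2$, and population $\ABC$ thereafter.

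In each generation a population has $N/2$ individuals. Each individual has two haploid genomes, which we call \emph{slots}, of \emph{types} $0$ and $1$. Every slot $x$ independently picks a parent $\pi(x)$ in the next older generation of its own or ancestral population. There are two mating systems.
\begin{itemize}
\item If $\kappa=1$, the parent is uniform among all individuals.
\item If $\kappa=2$, half of the individuals have sex $0$ and half have sex $1$. A slot of type $c$ picks uniformly among those of sex $c$.
\end{itemize}
Thus a slot has $n=N/(2\kappa)$ possible parents. The map $\pi$ is the \emph{pedigree}. We write $\P_\pi,\E_\pi$ for probability and expectation given $\pi$, and $\P,\E$ for their unconditional versions.

A \emph{walker} at slot $x$ moves to one of the two slots of $\pi(x)$, chosen by a fair coin. Different walkers use independent coins. Two walkers \emph{meet} if they occupy the same slot in the same generation.

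We sample one individual per species. For each locus, we start walkers $\A,\B,\C$ at uniform slots of these individuals. Lineages follow the walkers and merge when they meet, a merged lineage following its alphabetically first walker. This is Mendelian inheritance at unlinked loci. The gene trees $G_1,\ldots,G_L$ are i.i.d.\ given $\pi$. They are observed without error, and $\pi$ is not observed.

A gene tree is described by its coalescence times $D_{\AB},D_{\AC},D_{\BC}$, in units of $N$ generations. Under $\P$, these times have uniformly exponential tails, and they converge in law, jointly with the topology, to those of the multispecies coalescent. This single-locus fact is classical; see~\cite{Mohle} for two sexes.

\subsection{Multilocus methods}

A \emph{method} $\mathbb M$ is any rule, possibly randomized, that returns a topology given $G_1,\ldots,G_L$. It may use $N,\kappa,\tau,t$. Let $\err(\mathbb M)$ be its largest failure probability over the three labelings of the species tree. The methods below treat labels symmetrically, so for them this is the failure probability under $\AB|\C$. We group them as in~\cite{Roch}.

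\paragraph{ML/GLASS/MT}
GLASS~\cite{MR10} joins the pair with the smallest coalescence time over all loci. Here ML refers to the likelihood of the multispecies coalescent.

\paragraph{$R^*$/STAR/MDC}
$R^*$~\cite{Degnan} returns the most frequent resolved gene tree topology.

\paragraph{STEAC/SC}
STEAC~\cite{Liu} joins the pair with the smallest average coalescence time.

\medskip\noindent
Our results do not depend on how ties are broken.

\subsection{Large-deviations approach}\label{sec:ld}

For a gene tree, let $Y=\mathbf 1\{\AC|\B\}-\mathbf 1\{\AB|\C\}$ in the case of $R^*$, and $Y=D_{\AB}-D_{\AC}$ in the case of STEAC. Define $Y'$ by exchanging $\A$ and $\B$. The method fails if $\sum_\ell Y_\ell>0$ or $\sum_\ell Y'_\ell>0$, and succeeds if both sums are negative.

Let $\phi$ be the moment-generating function of $Y$ under the multispecies coalescent. For independent loci, Roch~\cite{Roch} showed that $\sum_\ell Y_\ell>0$ has probability $e^{-(\alpha+o(1))L}$, where $\alpha=-\ln\phi(s_*)>0$ for some $s_*>0$, and $s_*<1$ for STEAC. Explicitly,
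\begin{align*}
\alpha_{R^*}(t)&=-\ln\Big(2\sqrt{\tfrac13e^{-t}\big(1-\tfrac23e^{-t}\big)}+\tfrac13e^{-t}\Big),\\
\alpha_{\mathrm{STEAC}}(t)&=-\ln\min_{0<s<1}\frac{3e^{-st}-s^2e^{-t}}{3(1-s^2)}.
\end{align*}
We study $-\ln\err(\mathbb M)$ when $L$ grows with $N$. The critical number of loci will be
\[
K=\lceil\kappa N\ln N\rceil .
\]

\section{Results}

Proofs are given in the appendix.

\subsection{A domination result}

For independent loci, GLASS is optimal because the data are symmetric in the labels when no locus coalesces in $\AB$~\cite{Roch}. That argument does not carry over, since lineages of different loci enter $\ABC$ at dependent positions. GLASS nevertheless has the optimal exponent for every growth rate of $L$.

\begin{claim}[All methods]\label{cl:opt}
As $N\to\infty$, uniformly in $L\ge1$ and over all methods $\mathbb M$,
\begin{align*}
\err(\mathbb M)&\ge\tfrac12\exp\{-(t+o(1))\min(L,K)\},\\
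\err(\mathrm{GLASS})&\le\exp\{-(t-o(1))\min(L,K)\}.
\end{align*}
\end{claim}

The obstruction is a pedigree in which the ancestors of $\A$ cross the branch $\AB$ as an isolated line, by selfing or by brother--sister mating. This has probability of order $N^{-\kappa}$ per generation and affects all loci at once. The main work is to prove that no cheaper obstruction exists.

\subsection{Decay rates}

\paragraph{Few loci}
The gene tree distribution given the pedigree concentrates exponentially fast.

\begin{claim}[Concentration]\label{cl:conc}
For every $\eps>0$ there is $c>0$ such that, for all large $N$ and every function $f$ with values in $[0,1]$,
\[
\P\big[\,|\E_\pi f(G_1)-\E f(G_1)|>\eps\,\big]\le e^{-cN}.
\]
\end{claim}

For small $\eps$ the order $N$ is best possible, by Lemma~\ref{lem:sweep} with $u=t$.

\begin{claim}[Few loci]\label{cl:few}
Let $\mathbb M$ be $R^*$ or STEAC. If $L\to\infty$ and $L/N\to0$, then
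\[
\err(\mathbb M)=\exp\{-(\alpha_{\mathbb M}(t)+o(1))L\}.
\]
\end{claim}

\paragraph{Many loci}
Put $t_c=\ln(3/2)$.

\begin{claim}[Short branches]\label{cl:short}
Suppose that $\mathbb M$ is $R^*$ and $t<t_c$, or that $\mathbb M$ is STEAC and $t\le1/3$. There are $c,C>0$ such that, for all large $N$ and all $L\ge N$,
\[
e^{-CN}\le\err(\mathbb M)\le e^{-cN}.
\]
\end{claim}

For longer branches, set $I(u)=0$ for $u\le t_c$ and
\[
I(u)=-\ln\Big(\sqrt{2e^{-u}(1-e^{-u})}+\tfrac12e^{-u}\Big)\qquad\text{for }u\ge t_c .
\]

\begin{claim}[Long branches]\label{cl:long}
If $t>t_c$ and $L/N\to\infty$, then
\[
-\ln\err(R^*)=(1+o(1))\min_{t_c\le u\le t}\big\{(t-u)K+I(u)L\big\}.
\]
\end{claim}

The two terms describe a way to fail. First the pedigree isolates $\A$ for a time $t-u$, and arranges the root population so that almost every deep coalescence is discordant. Then the loci produce a wrong majority, at cost $I(u)$ each. Table~\ref{tab} lists the limiting cases.

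\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $1\ll L\ll N$ & $N\ll L\ll K$ & $L\gg K$\\
\hline
GLASS (optimal) & $tL$ & $tL$ & $tK$\\
$R^*$, $t>t_c$ & $\alpha_{R^*}(t)L$ & $I(t)L$ & $(t-t_c)K$\\
$R^*$, $t<t_c$ & $\alpha_{R^*}(t)L$ & $\Theta(N)$ & $\Theta(N)$\\
STEAC, $t\le1/3$ & $\alpha_{\mathrm{STEAC}}(t)L$ & $\Theta(N)$ & $\Theta(N)$\\
\hline
\end{tabular}
\caption{Leading order of $-\ln\err$.}\label{tab}
\end{table}

\section{Discussion}

All the decay rates of~\cite{Roch} remain valid in a shared pedigree when $L=o(N)$. Past that range, the advantage of GLASS over $R^*$ can be much larger than the coalescent predicts. For $t<t_c$ and $L\ge K$, their exponents differ by a factor of order $\ln N$. For $t=1$, the decay rate of $R^*$ falls from about $0.313$ to about $0.144$ once $L\gg N$, and its exponent then levels off at about $0.595K$.

The two mating systems have the same multispecies coalescent as their limit, yet the best attainable exponent is twice as large with two sexes. The effective population size therefore does not determine it.

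Several cases remain open. We have not found the constants for the averaging methods when $L$ is of order $N$, or those in Claim~\ref{cl:short}. For $L\gg N$ we have not treated $R^*$ at $t=t_c$ or STEAC at $t>1/3$. Our statements are asymptotic in $N$, and free recombination between so many loci is an idealization. Linkage and gene tree error lie outside the model.

\begin{thebibliography}{99}\small
\bibitem{ABFW} F. Alberti, M. Birkner, W.-T. L. Fan, J. Wakeley. A conditional coalescent for diploid exchangeable population models given the pedigree. arXiv:2505.15481.
\bibitem{Ball} R. M. Ball, J. E. Neigel, J. C. Avise. Gene genealogies within the organismal pedigrees of random-mating populations. \emph{Evolution} 44, 1990.
\bibitem{DR} M. DeGiorgio, N. A. Rosenberg. Consistency and inconsistency of consensus methods for inferring species trees from gene trees in the presence of ancestral population structure. \emph{Theor. Popul. Biol.} 110, 2016.
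\bibitem{Degnan} J. H. Degnan, M. DeGiorgio, D. Bryant, N. A. Rosenberg. Properties of consensus methods for inferring species trees from gene trees. \emph{Syst. Biol.} 58, 2009.
\bibitem{DMZ} B. Derrida, S. C. Manrubia, D. H. Zanette. On the genealogy of a population of biparental individuals. \emph{J. Theor. Biol.} 203, 2000.
\bibitem{DFBW} D. Diamantidis, W.-T. L. Fan, M. Birkner, J. Wakeley. Bursts of coalescence within population pedigrees whenever big families occur. \emph{Genetics} 227, 2024.
\bibitem{Janson} S. Janson. New versions of Suen's correlation inequality. \emph{Random Struct. Alg.} 13, 1998.
\bibitem{KM} S. Karlin, J. McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9, 1959.
\bibitem{Liu} L. Liu, L. Yu, D. K. Pearl, S. V. Edwards. Estimating species phylogenies using coalescence times among sequences. \emph{Syst. Biol.} 58, 2009.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
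\bibitem{Mohle} M. M\"ohle. Coalescent results for two-sex population models. \emph{Adv. Appl. Probab.} 30, 1998.
\bibitem{MR10} E. Mossel, S. Roch. Incomplete lineage sorting: consistent phylogeny estimation from multiple loci. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 7, 2010.
\bibitem{MR17} E. Mossel, S. Roch. Distance-based species tree estimation under the coalescent: information-theoretic trade-off between number of loci and sequence length. arXiv:1504.05289.
\bibitem{Newman} M. Newman. The quenched coalescent for structured diploid populations with large migrations and uneven offspring distributions. arXiv:2601.21079.
\bibitem{NWF} M. Newman, J. Wakeley, W.-T. L. Fan. Conditional gene genealogies given the population pedigree for a diploid Moran model with selfing. \emph{Theor. Popul. Biol.} 165, 2025.
\bibitem{Roch} S. Roch. An analytical comparison of coalescent-based multilocus methods: The three-taxon case. arXiv:1207.4074.
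\bibitem{SRM} S. Shekhar, S. Roch, S. Mirarab. Species tree estimation using ASTRAL: how many genes are enough? arXiv:1704.06831.
\bibitem{Tyukin} A. Tyukin. \emph{Quenched limits of coalescents in fixed pedigrees}. Master's thesis, Mainz, 2015.
\bibitem{Wakeley} J. Wakeley, L. King, B. S. Low, S. Ramachandran. Gene genealogies within a fixed pedigree, and the robustness of Kingman's coalescent. \emph{Genetics} 190, 2012.
\bibitem{ZY} T. Zhu, Z. Yang. Complexity of the simplest species tree problem. \emph{Mol. Biol. Evol.} 38, 2021.
\end{thebibliography}

\appendix

\section{Proofs}

Put $\lambda=\ln N$, $r=\lceil5\lambda\rceil$ and $h=\lceil\lambda^2\rceil$. We take $N$ large. Constants may depend on $\tau$, $t$ and other fixed parameters, but not on $N$ or $L$. Besides Cram\'er's theorem, we use two published inequalities.

\emph{Bounded differences}~\cite{McD}. A martingale with increments bounded by $c_i$ deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/(2\sum c_i^2))$. The same holds for a function of independent variables, if changing the $i$th variable changes the function by at most $c_i$.

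\emph{Suen's inequality}~\cite{Janson}. Let events $A_i$ be indexed by the vertices of a finite graph, so that disjoint subfamilies with no edge between them are independent. Put $\Delta=\sum_{\{i,j\}:\,i\sim j}\P[A_i\cap A_j]$ and $\Delta'=\max_i\sum_{j\sim i}\P[A_j]$. Then the probability that no $A_i$ occurs is at most $\exp(-\sum_i\P[A_i]+\Delta e^{2\Delta'})$.

\subsection{ML/GLASS/MT}

\begin{lemma}[Avoidance]\label{lem:avoid}
Fix $d\ge1$ and $\eta>0$. The following holds for $N\ge N_0(d,\eta)$. Let $H$ be a simple graph with at least $K$ edges and maximum degree at most $d$. Start one walker per vertex, at arbitrary slots, and suppose that at each step all slots pick parents in one common population. For every $g\ge\sqrt N$,
\[
\P[\text{no two adjacent walkers meet at times }0,\ldots,g]\le e^{-(1-\eta)Kg/N}.
\]
\end{lemma}

The next five paragraphs prove the lemma.

\paragraph{Definitions}
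We may assume that $H$ has exactly $K$ edges and no isolated vertex, so there are at most $2K$ walkers. Under $\P$ their positions form a Markov chain. In this proof, a \emph{meeting} is always between adjacent walkers.

Fix a small $\eps>0$ and put $\delta=\lambda^{-6}$. The \emph{image} of an edge is the unordered pair of slots occupied by its two walkers. A configuration is \emph{crowded} if some slot holds more than $\delta K$ walkers. It is \emph{good} if it is not crowded and at least $(1-\eps)K/\kappa$ edges can be chosen with pairwise distinct images. When $\kappa=2$, we also require each chosen image to consist of slots of equal type.

\paragraph{One step from a good configuration}
Take a good configuration without a meeting. The walkers of a chosen edge meet at the next step with probability $1/(2n)=\kappa/N$. These probabilities sum to at least $(1-\eps)\kappa\lambda$.

Join two chosen edges if their images share a slot. This is a dependency graph as in Suen's inequality, with degrees at most $2d\delta K$. Two neighboring events both occur with probability at most $n^{-2}$, since three distinct slots must pick the same parent. So $\Delta=O(\delta\lambda^2)$ and $\Delta'=O(\delta\lambda)$ tend to $0$. The probability of no meeting at the next step is therefore at most
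\[
a:=N^{-\kappa(1-4\eps)}.
\]

\paragraph{Crowding}
We show that, from any start,
\begin{equation}\label{eq:crowd}
\P[\text{crowded at some time in }[h-r,h]]\le N^{-\kappa(1-2\eps)h}.
\end{equation}
Fix $j\in[h-r,h]$ and a set of $k=20h$ walkers. Suppose they occupy $m_i$ individuals and $s_i$ slots at time $i$, and put $Z=\sum_{i=1}^{j-1}(s_i-m_{i+1})$. Reveal the parents of the occupied slots one by one. Then $Z$ counts the choices that repeat an earlier choice of the same generation. There are at most $kh$ choices, and each is a repeat with conditional probability at most $k/n$. Hence
\begin{equation}\label{eq:Z}
\P[Z\ge\kappa(1-\eps)h]\le(k^2h/n)^{\kappa(1-\eps)h}=N^{-\kappa(1-\eps-o(1))h}.
\end{equation}

Call time $i$ \emph{exceptional} if $m_i\le2h$ and $s_i-m_i<\kappa$. If $m_j=1$, telescoping gives
\[
Z\ge\sum_{i=1}^{j-1}(s_i-m_i)\qquad\text{and}\qquad Z\ge m_i-1\quad(1\le i\le j).
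\]
So if $m_j=1$ and $Z<\kappa(1-\eps)h$, then all $m_i\le 2h$, and at least $\eps h-r-1$ times are exceptional. At least $\eps h/5$ of these have the same parity and are at least $2$.

Given the positions up to time $i-2$, time $i$ is exceptional with probability at most $e^{-h}$. Indeed, $s_i-m_i$ counts the individuals with both slots occupied. For $\kappa=1$, given $m_i\le2h$, the coins leave no such individual with probability $2^{-(k-m_i)}\le2^{-18h}$. For $\kappa=2$, the sex of a walker's individual at time $i$ is the walker's coin at time $i-1$. By Hoeffding's inequality, each sex receives at least $5h$ walkers, except with probability $2e^{-k/8}$. Given this and $m_i\le2h$, a specified sex has no doubly occupied individual with probability at most $2^{-3h}$.

The probability of $\eps h/5$ exceptional times of equal parity is thus at most $2^he^{-\eps h^2/5}$. This is negligible compared with $N^{-\kappa h}$. Together with~\eqref{eq:Z}, it shows that the $k$ walkers share a slot at time $j$ with probability at most $N^{-\kappa(1-\eps-o(1))h}$.

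In a crowded configuration, a fraction at least $(\delta/4)^k=N^{-o(h)}$ of all $k$-sets of walkers share a slot. Markov's inequality and a union bound over $j$ give~\eqref{eq:crowd}.

\paragraph{Distinct images}
Next we show that, from any start,
\begin{equation}\label{eq:good}
\P[\text{no meeting up to time }h,\text{ and not good at time }h]\le a^{h+1}.
\end{equation}
For each $i\in[h-r,h-1]$, group all the edges into classes according to their image at time $i$. The pedigree assigns to each class an unordered pair of parents. For every pair of \emph{distinct} parents, spare one largest class assigned to it. Mark all other edges, and let $R_i$ be their number.

Suppose that time $i$ is uncrowded and has no meeting. An edge is marked only if its two slots pick the same parent, or an edge with a different image gets the same pair of parents. Distinguishing overlapping and disjoint images, we find that the conditional mean of $R_i$ is at most
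\[
K\Big(\frac1n+\frac{2d\delta K}{n}+\frac{2K}{n^2}\Big)=o(K/r).
\]
Now $K-R_i$ is a sum of maximal class sizes. Deleting the classes whose image contains a slot $x$ lowers it by an amount between $0$ and the number $d_x$ of edges in those classes. Hence changing $\pi(x)$ changes $R_i$ by at most $d_x$. Since $\sum_xd_x^2\le2d\delta K^2$, bounded differences give $R_i\le\eps K/(8r)$, except with probability $2e^{-c/(\delta r^2)}\le e^{-c'\lambda^4}$.

Order the walkers. Call a walker a \emph{duplicate} if its coins at times $h-r+1,\ldots,h$ all agree with those of some one earlier walker. Given the earlier walkers' coins, this has probability at most $2K2^{-r}\le N^{-2}$. So there are fewer than $3h$ duplicates, except with probability $(2K/N^2)^{3h}\le N^{-2h}$. Mark all edges incident to duplicates.

Edges that were never marked have distinct images at time $h$. Suppose otherwise that $\{u,v\}\ne\{u',v'\}$ are such edges, with $u,u'$ in one slot and $v,v'$ in one slot at time $h$. They got the same pair of distinct parents and both were spared, so they had the same image at time $h-1$. As the two parents are distinct, $u,u'$ shared a slot at time $h-1$, and so did $v,v'$. By induction this holds back to time $h-r$. Then one of these walkers is a duplicate, a contradiction.

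Finally, when $\kappa=2$, bounded differences applied to the last coins show that at least $(1/2-\eps/8)K$ edges have equal types at time $h$, except with probability $e^{-cK}$. Outside all the bad events, at most $\eps K/8+3hd$ edges are marked, so time $h$ is good. By~\eqref{eq:crowd}, the bad events have total probability at most $N^{-\kappa(1-3\eps)h}\le a^{h+1}$. This proves~\eqref{eq:good}.

\paragraph{Iteration}
Let $v_g$ be the probability in the lemma. Split according to whether time $g$ is good, and use the Markov property at time $g$ or $g-h$. This gives
\[
v_{g+1}\le a\,v_g+a^{h+1}v_{g-h}\qquad(g\ge h).
\]
By induction $v_g\le(2a)^{g-h}$, the cases $g\le h$ being trivial. For $g\ge\sqrt N$ and $\eps<\eta/5$, Lemma~\ref{lem:avoid} follows. \hfill$\square$

\paragraph{Upper bound in Claim~\ref{cl:opt}}
Let
\[
Q=\P_\pi[\text{walkers $\A$ and $\B$ do not meet by generation }g_2].
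\]
Apply Lemma~\ref{lem:avoid} from generation $g_1$, with $H$ a matching that has one edge for each of $K$ loci. We get
\begin{equation}\label{eq:Q}
\E[Q^K]\le e^{-(t-o(1))K}.
\end{equation}
GLASS succeeds if some locus coalesces in $\AB$. Hence
\[
\err(\mathrm{GLASS})\le\E[Q^L]\le\E[Q^K]^{\min(L,K)/K},
\]
by Jensen's inequality if $L\le K$, and by $Q\le1$ otherwise. \hfill$\square$

\subsection{All methods}

We use Le Cam's two-point argument. For laws on a countable set, let $\operatorname{ov}(\mu,\mu')=\sum_x\min(\mu(x),\mu'(x))$. Let $P$ be the law of the data. Its image $P'$ under the exchange of labels $\B$ and $\C$ is the law of the data for the species tree $\AC|\B$. So every method has $\err(\mathbb M)\ge\frac12\operatorname{ov}(P,P')$. We bound this overlap in two ways.

\paragraph{Typical pedigrees}
Let $\Gamma$ be the law of $G_1$ given $\pi$, and $\Gamma'$ its image under the exchange. The overlap is jointly concave, and the overlap of products is at least the product of the overlaps. Therefore
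\begin{equation}\label{eq:ov}
\operatorname{ov}(P,P')\ge\E[\operatorname{ov}(\Gamma,\Gamma')^L]\ge\big(\E\operatorname{ov}(\Gamma,\Gamma')\big)^L .
\end{equation}

Let $\chi$ be a signed measure on slots with total mass $0$ on each type. Let $\chi'$ be its image after one step of the walk, which has the same property. Then
\[
\E\|\chi'\|_2^2=\tfrac12\,\E\sum_p\Big(\sum_{x:\pi(x)=p}\chi(x)\Big)^2=\tfrac12\big(1-\tfrac1n\big)\|\chi\|_2^2 .
\]
Apply this, after the first step, to the difference of the laws given $\pi$ of two walkers started at fixed slots of generation $g_2$. After $h$ steps, their expected total variation distance is at most $\sqrt N\,2^{-(h-1)/2}$.

Let $\Gamma_{xyz}$ be the gene tree law given $\pi$ when lineages $\A,\B,\C$ occupy distinct slots $x,y,z$ in generation $g_2$. Under $\P$, a merger within $h$ steps has probability at most $3h/n$. Coupling the positions after $h$ steps gives
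\[
\E\operatorname{ov}(\Gamma_{xyz},\Gamma_{xzy})\ge1-6h/n-2\sqrt N\,2^{-(h-1)/2}=1-o(1).
\]
The $\P_\pi$-probabilities of reaching the triples $(x,y,z)$ without a merger sum to $Q$, and they are independent of the older part of the pedigree. So $\E\operatorname{ov}(\Gamma,\Gamma')\ge(1-o(1))\E Q=e^{-t}-o(1)$. By~\eqref{eq:ov},
\begin{equation}\label{eq:low1}
\operatorname{ov}(P,P')\ge e^{-(t+o(1))L}.
\end{equation}

\paragraph{Two operations on pedigrees}
A \emph{block of size $b$} consists of $b$ individuals of each of the $\kappa$ sexes, in one generation of one population. A \emph{line} is a block of size $1$.

\emph{Funneling.} Fix $m$, and take $m$ disjoint blocks of common size $n_0$ in a population. In the following generations prescribe $m$ disjoint blocks of sizes $n_{k+1}=\lceil n_k/2\rceil$. Require the slots of the $j$th block to pick parents in the next $j$th block, and all other slots to pick parents outside the blocks. Step $k$ has probability at least
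\[
(n_{k+1}/n)^{2\kappa mn_k}(1-mn_{k+1}/n)^N\ge e^{-C\sqrt{nn_k}}.
\]
Since $n_k\le n2^{-k}+1$, funneling for $O(r)$ steps has probability $e^{-O(N)}$. From step $r$ on, the blocks are lines. Two walkers in the same line meet if their coins agree twice in a row. So they meet within $r$ further steps with probability $1-o(1)$.

\emph{Isolation.} A line is isolated for one step if its slots have only $\kappa$ distinct parents and no other slot picks one of them. These parents form the next line. This has probability at least $n^{-\kappa}(1-1/n)^{2N}\ge cN^{-\kappa}$. Isolation for $\lfloor sN\rfloor$ steps, with $s\le t$, therefore has probability at least $e^{-sK-O(N)}$.

\paragraph{Uninformative pedigrees}
Funnel the whole of population $\A$ into one line between generations $g_1-r$ and $g_1$. Isolate this line until generation $g_2$. Prescribe three disjoint blocks of size $\lfloor n/3\rfloor$ in generation $g_2+1$. Require the line to pick parents in the first, the rest of $\AB$ in the second, and $\C$ in the third. Then funnel the three blocks for $r$ steps. The whole event has probability at least $e^{-tK-O(N)}$.

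On this event no locus has a merger by generation $g_2+1+r$. In that generation the $3L$ walkers are independent, and each is uniform on the slots of the prescribed line for its species. The older pedigree is unconstrained. So the conditional law of the data is invariant under permutations of the labels, and
\[
\operatorname{ov}(P,P')\ge e^{-tK-O(N)}\qquad\text{for every }L.
\]
Together with~\eqref{eq:low1}, this completes the proof of Claim~\ref{cl:opt}. \hfill$\square$

\subsection{Concentration}

\paragraph{Definitions}
Put $g=\lfloor TN\rfloor$ for a large constant $T$. Under $\P$, the root of $G_1$ is older than generation $g$ with arbitrarily small probability. We can treat separately the indicator of that event and the restriction of $f$ to its complement. So we may assume that $f$ depends only on the mergers up to generation $g$.

Put $w=N^{-9/10}$. We define \emph{heavy} slots recursively in generations $i=g_1,\ldots,g$. Let
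\[
\mu_i(x)=\sum_{X\in\{\A,\B,\C\}}\P_\pi[\text{$X$ is at $x$ in generation $i$ and visited no heavy slot earlier}],
\]
and call $x$ heavy if $\mu_i(x)>w$. Let $\bar\mu_i$ be the restriction of $\mu_i$ to the other slots. The total mass on heavy slots is
\[
W=\sum_X\P_\pi[X\text{ visits a heavy slot}]\le3 .
\]
In particular there are at most $3/w$ heavy slots over all generations.

\paragraph{Heavy slots are rarely visited}
We show that, for each $\eps>0$,
\begin{equation}\label{eq:W}
\P[W>6\eps]\le e^{-cN}.
\end{equation}
There are $e^{o(N)}$ sets $S$ of at most $3/w$ slots in generations $g_1,\ldots,g$. By a union bound, it suffices to show for a fixed $S$ and a fixed walker $X$ that $\P_\pi[X\text{ visits }S]>2\eps$ has probability at most $e^{-cN}$.

We use the averaging recursion for ancestral contributions (compare~\cite{DMZ}). Consider the population through which $X$ passes in generation $i$. For an individual $p$ in it, let $v_i(p)$ be the probability given $\pi$ that a walker started at a uniform slot of $p$ visits $S$. Let $a_i$ and $\sigma_i^2$ be the mean and variance of $v_i$ over these $M=N/2$ individuals. Put $\Phi_i=M(a_i+\sigma_i^2)/4$, so that $\Phi_{g+1}=0$.

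Let $\zeta_p$ be the average of $v_{i+1}$ over the parents of the two slots of $p$, minus $a_{i+1}$. Given $v_{i+1}$, the $\zeta_p$ are independent and centered, with $|\zeta_p|\le1$ and variance at most $\sigma_{i+1}^2/2$. For $\kappa=2$, this uses that the average of the within-sex variances is at most $\sigma_{i+1}^2$. Unless $p$ has a slot in $S$, we have $v_i(p)=a_{i+1}+\zeta_p$. If $S$ has $b_i$ slots in generation $i$, it follows that
\[
\Phi_i\le\frac{Ma_{i+1}}4+\sum_p\frac{\zeta_p+\zeta_p^2}4+b_i .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\big[e^{(\zeta_p+\zeta_p^2)/4}\,\big|\,v_{i+1}\big]\le1+\tfrac12\E[\zeta_p^2\,|\,v_{i+1}]\le e^{\sigma_{i+1}^2/4}.
\]
Hence $\E e^{\Phi_i}\le e^{b_i}\E e^{\Phi_{i+1}}$, and $\P[a_0>\eps]\le e^{3/w-\eps N/8}$.

The set $S$ has no slot before generation $g_1$, so the variance bound also gives $\E\sigma_0^2\le2^{-g_1}$. The sampled individual $p$ satisfies $(v_0(p)-a_0)^2\le M\sigma_0^2$. Thus $|v_0(p)-a_0|>\eps$ has probability at most $M2^{-g_1}/\eps^2$. As $\tau>0$, this proves~\eqref{eq:W}.

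\paragraph{Martingale decomposition}
Let $\mathcal F_i$ be generated by the parent choices of the slots in generations less than $i$. Let $Z_i$ be the conditional expectation of $f$ given $\mathcal F_i$ and the three walkers' coins up to generation $i$. By symmetry among individuals, $Z_i$ depends only on the history of mergers and on the walkers' current types. In particular $\E_\pi Z_{g_1}=\E f$. Also $Z_g=f$.

Let $\rho$ be the first generation in which one of the walkers is at a heavy slot, and put
\[
\xi_i=\E_\pi\big[(Z_{i+1}-Z_i)\mathbf 1\{\rho>i\}\big].
\]
Then $\xi_i$ is $\mathcal F_{i+1}$-measurable, $\E[\xi_i|\mathcal F_i]=0$, and
\begin{equation}\label{eq:tele}
\Big|\E_\pi f-\E f-\sum_{i=g_1}^{g-1}\xi_i\Big|\le\P_\pi[\rho<g]\le W .
\end{equation}

Given the past, the average of $Z_{i+1}$ over the new coins depends only on which lineages share a parent. With at most three lineages, at most one parent is shared. Let $z(J)\in[0,1]$ be this average when exactly the lineages in $J$ share a parent, with $z(J)=z(\emptyset)$ if $|J|\le1$. For a set $U$ of slots in generation $i$, let $J_U$ be the set of lineages in $U$, and define
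\[
\Psi_i(U)=\E_\pi\big[(z(J_U)-z(\emptyset))\mathbf 1\{\rho>i\}\big].
\]
The function $\Psi_i$ is $\mathcal F_i$-measurable. Up to an $\mathcal F_i$-measurable term, $\xi_i$ equals $\sum_p\Psi_i(\pi^{-1}(p))$, where $p$ runs over generation $i+1$. Distinct lineages follow distinct walkers, and the walkers are independent given $\pi$. Hence
\begin{equation}\label{eq:Psi}
|\Psi_i(U)|\le\sum_{x\ne y\in U}\bar\mu_i(x)\bar\mu_i(y)\le\bar\mu_i(U)^2 .
\end{equation}

Call $p$ \emph{large} if $\bar\mu_i(\pi^{-1}(p))>3w$. Both slots of a large $p$ are heavy. By~\eqref{eq:Psi}, the terms with large $p$ have total absolute value at most $3W$, summed over all generations.

Their conditional means are also small. If $x\ne y$ are not heavy and pick the same parent, that parent is large only if the other slots bring it mass more than $w$. By Markov's inequality this has probability at most $3/(nw)$. So the conditional means sum in absolute value to at most $27g/(n^2w)=o(1)$.

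Each remaining term is at most $9w^2$ in absolute value. Changing one parent choice therefore changes their sum in that generation by at most $36w^2$. Center each generation's sum given $\mathcal F_i$, and reveal the at most $3Ng$ choices in order. By bounded differences, the total exceeds $\eps$ in absolute value with probability at most $2\exp(-c/(N^2w^4))=2\exp(-cN^{8/5})$.

Outside this event, \eqref{eq:tele} gives $|\E_\pi f-\E f|\le4W+\eps+o(1)$. Now~\eqref{eq:W} proves Claim~\ref{cl:conc}, after rescaling $\eps$. \hfill$\square$

\subsection{$R^*$/STAR/MDC and STEAC/SC: Few loci}

\paragraph{Moment-generating function}
We use the notation of Section~\ref{sec:ld}. For each $\eps>0$, except with probability $e^{-cN}$,
\begin{equation}\label{eq:mgf}
\E_\pi e^{s_*Y}\le\phi(s_*)+\eps ,
\end{equation}
and likewise for $Y'$. For $R^*$ this follows from Claim~\ref{cl:conc} and single-locus convergence.

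For STEAC the same argument applies to $e^{s_*\min(Y,T)}$, for any fixed integer $T$. To control the tail, let $Q_j$ be the probability given $\pi$ that walkers $\A$ and $\B$ have not met by generation $g_1+jN$. Then $\P_\pi[Y>j]\le Q_j$. Choose $\eta>0$ with $1-2\eta>s_*$. Lemma~\ref{lem:avoid} gives $\E Q_j^K\le e^{-(1-\eta)jK}$ for all $j\ge1$. So $Q_j\le e^{-(1-2\eta)j}$ for all $j\ge1$, except with probability $\sum_{j\ge1}e^{-\eta jK}$. The tail then contributes at most $\sum_{j\ge T}e^{s_*(j+1)-(1-2\eta)j}$, which is small for large $T$. This proves~\eqref{eq:mgf}.

\paragraph{Decay rate}
Chernoff's bound given $\pi$ now yields, for both methods and all $L$,
\begin{equation}\label{eq:upper}
\err(\mathbb M)\le2(\phi(s_*)+\eps)^L+e^{-cN}.
\end{equation}
This gives the upper bounds in Claims~\ref{cl:few} and~\ref{cl:short}.

For the lower bound in Claim~\ref{cl:few}, fix $k$ so large that, under the multispecies coalescent, $Y_1+\cdots+Y_k>0$ has probability greater than $e^{-(\alpha+\eps)k}$. By Claim~\ref{cl:conc}, the law of $Y$ given $\pi$ converges weakly, in probability, to its coalescent law. The events involved are open. So, with probability tending to $1$,
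\[
\P_\pi[Y_1+\cdots+Y_k>0]\ge e^{-(\alpha+\eps)k}\qquad\text{and}\qquad\P_\pi[Y>0]\ge c .
\]
Split the loci into groups of $k$, with fewer than $k$ left over. Then $\err(\mathbb M)\ge\frac12c^ke^{-(\alpha+\eps)L}$, which proves Claim~\ref{cl:few}. \hfill$\square$

\subsection{$R^*$/STAR/MDC: Many loci}

Write $p_{\AB},p_{\AC},p_{\BC}$ for the probabilities given $\pi$ of the topologies $\AB|\C$, $\AC|\B$, $\BC|\A$.

\paragraph{Misleading pedigrees}
Ancestral population structure is known to be able to mislead consensus methods~\cite{DR}. The next lemma bounds the cost for such structure to arise by chance.

\begin{lemma}\label{lem:sweep}
For fixed $0<u\le t$ and $q<e^{-u}$,
\[
\P[p_{\AC}+p_{\BC}\ge q]\ge e^{-(t-u)K-O(N)}.
\]
\end{lemma}

\noindent\emph{Proof.}
Fix $m$ with $(1-1/m)e^{-u}>q$. Funnel $\A$ into a line by generation $g_1$, isolate this line for $\lfloor(t-u)N\rfloor$ steps, and leave the rest of the branch $\AB$ unconstrained.

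In generation $g_2+1$ prescribe disjoint blocks $0,\ldots,m$ of size $\lfloor n/(m+1)\rfloor$. Require the slots of $\C$ to pick parents in block $0$, and those of $\AB$ in the union of the other blocks. Funnel the blocks into lines. Then, for $j=1,\ldots,m$ in turn, let line $j$ join line $0$ by picking its parents there, and wait $r$ steps. Apart from these joins, all lines stay separate, on prescribed individuals. This last stage has probability $e^{-O(\lambda^2)}$. So the whole event $E$ has probability at least $e^{-(t-u)K-O(N)}$.

Given $E$, lineages $\A$ and $\B$ are still distinct in generation $g_2$ with probability $e^{-u}+o(1)$. If so, they enter different blocks with probability $1-1/m$. With probability $1-o(1)$, the first of them to join line $0$ then merges with $\C$ before the other arrives. Hence
\[
\E[p_{\AC}+p_{\BC}\,|\,E]\ge(1-1/m)e^{-u}-o(1).
\]
As $p_{\AC}+p_{\BC}\le1$, it exceeds $q$ with conditional probability bounded away from $0$. \hfill$\square$

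\medskip
On the event of the lemma, $p_{\AB}\le1-q$ and $\max(p_{\AC},p_{\BC})\ge q/2$. So, given $\pi$, one of $Y,Y'$ stochastically dominates the variable $Y^{(q)}$ that equals $-1,0,1$ with probabilities $1-q,\ q/2,\ q/2$.

If $t<t_c$, take $u=t$ and $2/3<q<e^{-t}$. The average of $L$ copies of $Y^{(q)}$ is at most $1$ and has mean $3q/2-1>0$. It is therefore positive with probability at least $3q/2-1$. With~\eqref{eq:upper}, this proves Claim~\ref{cl:short} for $R^*$.

\paragraph{Symmetry between the discordant topologies}
For longer branches we must rule out a cheap way of favoring one discordant topology over the other. Let $\mu_i^\A,\mu_i^\B$ be the laws given $\pi$ of walkers $\A,\B$ in generation $i$. Let $V$ be their total variation distance in generation $g_2$.

\begin{lemma}\label{lem:mix}
We have $p_{\AB}\ge1-Q$ and $\max(p_{\AC},p_{\BC})\le Q/2+V$. For fixed $\eps>0$,
\[
\P[V\ge\eps]\le e^{-(t-o(1))K}.
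\]
\end{lemma}

\noindent\emph{Proof.}
Clearly $p_{\AB}\ge1-Q$ and $p_{\AC}+p_{\BC}\le Q$. Let $\nu(x,y)$ be the probability given $\pi$ that walkers $\A,\B$ reach $x,y$ in generation $g_2$ without meeting. Exchanging the two paths after their first meeting, as in~\cite{KM}, gives
\[
\nu(x,y)-\nu(y,x)=\mu_{g_2}^\A(x)\mu_{g_2}^\B(y)-\mu_{g_2}^\B(x)\mu_{g_2}^\A(y).
\]
The difference $p_{\AC}-p_{\BC}$ is the integral against this signed measure of a $[0,1]$-valued function, namely the probability of $\AC|\B$ given $\pi$ and $(x,y)$. So $|p_{\AC}-p_{\BC}|\le2V$, which proves the first statement.

Put $\chi_i=\mu_i^\A-\mu_i^\B$, and let $T_i$ be the transition matrix of the walk given $\pi$. Since $\chi_{i+1}=\chi_iT_i$, the positive parts satisfy
\[
\chi_{i+1}^+\le\mathbf 1\{\chi_{i+1}>0\}\,(\chi_i^+T_i),\qquad\chi_{g_1}^+=\mu_{g_1}^\A .
\]
By induction, walker $\A$ stays in $\{\chi_i>0\}$ for all $g_1\le i\le g_2$ with $\P_\pi$-probability at least $\sum_x\chi_{g_2}^+(x)=V$. The same holds for walker $\B$ and $\{\chi_i<0\}$.

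Fix $m$. Let $H$ consist of $\lceil K/m^2\rceil$ disjoint complete bipartite graphs, each joining $m$ copies of walker $\A$ to $m$ copies of walker $\B$. If every walker stays on its own side, no adjacent walkers meet. Lemma~\ref{lem:avoid} thus gives
\[
\E\big[V^{2m\lceil K/m^2\rceil}\big]\le e^{-(t-o(1))K}.
\]
By Markov's inequality, $\P[V\ge\eps]\le\exp\{-(t-\frac2m\ln\frac1\eps-o(1))K\}$. Since $m$ is arbitrary, the lemma follows. \hfill$\square$

\paragraph{Decay rate}
We now prove Claim~\ref{cl:long}. For $s>t_c$ put
\[
\Lambda(s)=\min_{u\le s}\{(s-u)K+I(u)L\}.
\]
The minimum is attained in $[t_c,s]$. Also $c\min(K,L)\le\Lambda(s)\le(s-t_c)K$, so $N=o(\Lambda(s))$.

Put $\psi(a,b)=1-\big((\sqrt a-\sqrt b)^+\big)^2$. Then $I(u)=-\ln\psi(1-e^{-u},e^{-u}/2)$ for $u\ge0$. Hence $I$ is strictly increasing on $[t_c,\infty)$, and $I(u)/(u-t_c)^2$ extends to a positive continuous function there. Mapping $[t_c,s]$ affinely onto $[t_c,t]$ now shows that
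\begin{equation}\label{eq:cont}
\Lambda(s)/\Lambda(t)\to1\quad\text{as }s\to t,\text{ uniformly in }K\text{ and }L.
\end{equation}
Fix a small $\eta>0$, and consider the grid of positive numbers $u=t-j\eta$, $j=0,1,\ldots$

\emph{Upper bound.} By Chernoff's bound, the failure probability given $\pi$ is at most $\psi(p_{\AB},p_{\AC})^L+\psi(p_{\AB},p_{\BC})^L$. Put $U=\min(t,-\ln Q)$. By Lemma~\ref{lem:mix}, on $\{V<\eps\}$ this is at most
\[
2\,\psi\big(1-e^{-U},\tfrac12e^{-U}+\eps\big)^L\le2e^{-LI(U-\eta)},
\]
provided that $\eps=\eps(\eta)$ is small. The last inequality is trivial for $U\le t_c+\eta$. On $[t_c+\eta,t]$ it follows from continuity and the strict monotonicity of $I$.

For a grid point $u<t$, \eqref{eq:Q} and Markov's inequality give $\P[U\le u]\le e^{-(1-o(1))(t-u)K}$. For $u=t$ this bound is trivial. So the pedigrees with $V<\eps$ and $U\in[u-\eta,u]$ contribute at most
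\[
2\exp\{-(1-o(1))(t-u)K-LI(u-2\eta)\}\le2e^{-(1-o(1))\Lambda(t-2\eta)}.
\]
There are finitely many grid points, and $\P[V\ge\eps]\le e^{-(t-o(1))K}$ is negligible. Therefore $-\ln\err(R^*)\ge(1-o(1))\Lambda(t-2\eta)$.

\emph{Lower bound.} For each grid point $u$ choose $q\in(e^{-u-\eta},e^{-u})$. For large $L$, the sum of $L$ copies of $Y^{(q)}$ is positive with probability at least $\frac12e^{-LI(u+\eta)}$. If $u+\eta\le t_c$, this is the law of large numbers. Otherwise it follows from Cram\'er's theorem, the rate being $I(-\ln q)<I(u+\eta)$. With Lemma~\ref{lem:sweep} we obtain
\[
-\ln\err(R^*)\le(t-u)K+LI(u+\eta)+O(N).
\]
Let $u_*\in[t_c,t+2\eta]$ attain $\Lambda(t+2\eta)$, and take a grid point $u\in[u_*-2\eta,u_*-\eta]$. The right side is then at most $\Lambda(t+2\eta)+O(N)$.

Letting $\eta\to0$ and using~\eqref{eq:cont} proves Claim~\ref{cl:long}. \hfill$\square$

\subsection{STEAC/SC: Many loci}

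It remains to prove the lower bound of Claim~\ref{cl:short} for STEAC. Prescribe one block of size $\lfloor2n/3\rfloor$ in generation $g_2+1$. Require the slots of $\C$ to pick parents in it, and leave those of $\AB$ free. Then funnel the block for $2r$ steps. This event $E$ has probability $e^{-O(N)}$.

Given $E$, each lineage leaving $\AB$ enters the block independently with probability $2/3+o(1)$. With probability $1-o(1)$, all lineages in the block merge during the funneling, and no merger occurs outside it during that time. Afterwards the pedigree is unconstrained, so a surviving pair needs a further time with mean $1+o(1)$. Consequently
\begin{align*}
\E[D_{\AB}\,|\,E]&\to\tau+(1-e^{-t})+e^{-t}\big(1-\tfrac49\big),\\
\E[D_{\AC}\,|\,E]&\to\tau+t+\tfrac13 ,
\end{align*}
and the conditional second moments are bounded. So $\E[Y|E]\to\frac23-\frac49e^{-t}-t$. This limit decreases in $t$ and is positive at $t=1/3$.

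Let $\bar Y$ be the average of $Y_1,\ldots,Y_L$. For $t\le1/3$ and every $L$, the Cauchy--Schwarz inequality gives
\[
\P[\bar Y>0\,|\,E]\ge\frac{\E[\bar Y|E]^2}{\E[\bar Y^2|E]}\ge\frac{\E[Y|E]^2}{\E[Y^2|E]}\ge c .
\]
Hence $\err(\mathrm{STEAC})\ge e^{-CN}$. With~\eqref{eq:upper}, this completes the proof of Claim~\ref{cl:short}. \hfill$\square$

\end{document}
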